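# A sharp threshold for learning in congested environments with unlabeled resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** How long does a crowd of non-communicating agents need to share a few resources well, if the resources have no agreed names? We consider $N$ agents, each of which must occupy one of $M$ time-shared resources in every slot. Valuations lie in $[u,1]$, and each agent observes only its own utility in Gaussian noise of variance $b$. For fixed $M,u,b$ and known $N\to\infty$, we prove that the worst-case learning time is $(1+o(1))\frac{\pi b}{2u^2M^2}N^2\ln N$. Before this time, on an explicit instance, no algorithm is asymptotically better than a random allocation. After it, a distributed algorithm is near-optimal on every instance, with probability tending to one. The lower bound applies to every negotiation rule that ignores the names of the resources, including that of Boyarski, Leshem and Krishnamurthy.

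**Keywords:** Distributed learning, congestion games, lower bounds, symmetry breaking.

## I. Introduction

Let $N$ agents use $M$ resources, with $M$ fixed and $N$ large. In each time slot an agent occupies one resource and earns its own valuation of that resource, divided by the number of occupants. It observes only a noisy version of this amount. For this model, Boyarski, Leshem and Krishnamurthy [1] proposed the Estimate, Negotiate, Exploit (ENE) algorithm and bounded its regret by $O(\log^{3+\delta}T)$. Their bound concerns a fixed instance, and its constant hides the mixing time of the negotiation. It leaves open how long a large population has to negotiate.

The negotiation in ENE follows Marden, Young and Pao [2]. An attractive feature of such rules is that the agents need not agree on names for the resources. This paper determines how fast any algorithm with that feature can be. We assume Gaussian noise of variance $b$, valuations in $[u,1]$, known $N$, and no option to stay idle. Let $\gamma=(uM/N)^2/b$ be the signal-to-noise ratio of an agent with valuation $u$ when the loads are equal. We prove a sharp threshold at

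$$T^*\triangleq\frac{\pi}{2}\cdot\frac{\ln N}{\gamma}=\frac{\pi b}{2u^2M^2}\,N^2\ln N. \tag{1}$$

Fix $\eta\in(0,1)$. Theorem III.1 gives an instance on which, with probability tending to one, every algorithm loses a constant amount of welfare in every slot up to $(1-\eta)T^*$. This holds even if the agents have identities, share randomness and know the instance. Theorem V.1 gives an algorithm for anonymous agents with unknown valuations that, with probability tending to one, is within $O(1/\ln N)$ of the optimum from slot $(1+\eta)T^*$ on. If just one resource is commonly known, $O(N\ln^8N)$ slots suffice (Lemma V.6).

The obstacle comes from heavy congestion with time-sharing. The welfare of a resource is the *average* valuation of its occupants, so a good allocation may have to put almost everyone on one resource and reserve the others for a few agents. The crowd must then agree on where to go. Its only cue is a chance imbalance of relative size $N^{-1/2}$. We show that the squared imbalance can grow at exponential rate $(2/\pi)\gamma$, and no faster.

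Work on multi-agent bandits has concentrated on long horizons. Dynamics of the type in [2] give poly-logarithmic regret with collisions [3], and near-logarithmic regret is known when colliding agents keep some reward [4]. Musical chairs [5] and signaling through collisions [6]–[8] bring the regret close to that of a central planner. The standard lower bounds in this literature are inherited from the centralized problem [9]. Ours holds on an instance where a planner would have nothing to learn. Coordination without a common description of the actions goes back to Crawford and Haller [10].

The closest result we know is that of Clementi et al. [11] on binary consensus when each transmitted bit is flipped with probability $1/2-\varepsilon$. They reach consensus in $O(\varepsilon^{-2}\log N)$ rounds by amplifying a small bias, as in [12]. They also show that failure probability $\delta$ requires $\Omega(\varepsilon^{-2}\log(1/\delta))$ rounds. The logarithm in that lower bound comes from the required reliability. In our model it is needed even to create a slight imbalance with constant probability, and we determine its coefficient.

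Ghaffari et al. [13] use positive feedback to select one of several nests, with exact population counts and direct recruitment. Zhang, Combes and Yang [14] study error exponents for breaking the symmetry among the users of a noisy channel. Here the symmetry is among the resources, and the limit is in the population size.

Our proofs borrow three ideas. Removing one agent to decouple it from the rest is the cavity method [15]. The switching rule of the algorithm is a discounted version of Page's test [16]. It is motivated by the follow-the-leader principle for Brownian bandits [17].

Section II defines the model and Section III proves the lower bound. Sections IV and V present and analyze the algorithm. Section VI gives consequences for ENE, random valuations and regret. Auxiliary facts are in the appendix.

## II. Sharing Congested Resources without Common Labels

Fix $M\ge2$, $b>0$ and $u\in(0,1)$. Agent $n$ has valuation $U_{n,m}\in[u,1]$ for resource $m$. In slot $t$ it must occupy one resource $m_n^t$. With $\ell_m^t$ denoting the load of resource $m$, it observes

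$$r_n^t=\frac{U_{n,m_n^t}}{\ell^t_{m_n^t}}+\nu_n^t,$$

where the $\nu_n^t$ are independent $\mathcal N(0,b)$ variables. The welfare $W^t$ is the sum of the noiseless rewards. Equivalently, it is the sum, over occupied resources, of the average valuation of the occupants. Its maximum over allocations is $W^*$, and the regret is $R_T=TW^*-\mathbb E\sum_{t\le T}W^t$.

**Private labels.** Agent $n$ selects a label $a_n^t\in\{1,\dots,M\}$ and is placed on $m_n^t=\sigma_n(a_n^t)$. The permutations $\sigma_1,\dots,\sigma_N$ are independent, uniform, fixed in time and hidden. An *algorithm* chooses $a_n^t$ as a function of $n$, the past rewards of agent $n$, and a random seed. Seeds may be shared, but they are independent of the permutations and the noise. The agents are synchronized and know $N,M,b,u$.

Suppose instead that the resources have public names, but each agent's rule is invariant under renaming them. Inserting private permutations then leaves the law of the process unchanged. Our lower bound therefore covers all such rules in the model of [1].

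The *profile* of an allocation is the zero-sum vector

$$x^t\triangleq\frac1N\sum_{n}z_n^t,\qquad z^t_{n,m}\triangleq M\,\mathbb 1(m_n^t=m)-1 .$$

Thus $\ell_m^t=(1+x_m^t)N/M$, and $\|x^t\|,\|z_n^t\|\le M$ in the Euclidean norm. We write $\phi(x)=x/(1+x)$.

Limits are taken as $N\to\infty$, and "with high probability" means with probability $1-o(1)$. Constants may depend on the fixed parameters, but not on $N$ or $U$. We use $O_P$ and $o_P$ for orders in probability.

## III. A Lower Bound for All Algorithms

Let $U^\circ$ be the instance in which agents $1,\dots,M-1$ value every resource at $1$, and all other agents value every resource at $u$. Its optimum is $W^*=M-1+u$, attained by giving the first $M-1$ agents a resource each. A uniformly random allocation has expected welfare $Mu+o(1)$, which is smaller by $(M-1)(1-u)-o(1)$.

We state the theorem first and then prove the lemmas on which it rests.

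**Theorem III.1.** Fix $\eta\in(0,1)$. On $U^\circ$, every algorithm of Section II satisfies, with probability at least $1-N^{-\eta+o(1)}$,

$$W^t\le Mu+2M^2/N\qquad\text{for all }t\le(1-\eta)T^*.$$

The $o(1)$ term does not depend on the algorithm.

*Proof.* By Lemma III.2 with $v=u$, all loads stay above $N/(2M)$ with the stated probability. Each of the first $M-1$ agents then raises the average valuation on its resource by at most $2M/N$. ∎

**Lemma III.2.** Fix $\eta\in(0,1)$ and $v\in(0,1]$. Suppose that $U_{n,\sigma_n(i)}=V_{n,i}$ for a deterministic array $V$ with entries in $[0,1]$, and that $V_{n,i}\le v$ whenever $n\ge M$. Put

$$\kappa=\frac{vM}{N\sqrt b},\qquad T=\Big\lfloor(1-\eta)\frac{\pi\ln N}{2\kappa^2}\Big\rfloor,\qquad\delta=\frac1{\ln N}.$$

Uniformly over $V$ and over algorithms, the event $E=\{\exists t\le T:\|x^t\|_\infty>\delta\}$ has probability at most $N^{-\eta+o(1)}$.

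*Proof.* Let $v_n=1$ for $n<M$ and $v_n=v$ otherwise. An agent that observes $v_n/\ell+\nu$ can simulate its actual reward: it multiplies the observation by $V_{n,a_n^t}/v_n\le1$ and adds independent Gaussian noise. We may therefore assume $U_{n,m}=v_n$. By conditioning on the seeds, we may also assume that the algorithm is deterministic. After an affine change of variable, agent $n$ observes

$$Y_n^t=\kappa_n\,\phi\big(x^t_{m_n^t}\big)+\xi_n^t,\qquad\kappa_n=\kappa v_n/v, \tag{2}$$

with independent standard normal $\xi_n^t$.

Let $\psi(x)$ be $\phi$ evaluated at the point of $[-\delta,\delta]$ nearest to $x$. Then $\psi(0)=0$, $|\psi|\le2\delta$, and $\psi$ has Lipschitz constant $(1-\delta)^{-2}=1+o(1)$. Let $P$ be the law of $(\sigma,Y)$ up to time $T$ when $\psi$ replaces $\phi$ in (2). The two systems agree until $E$ occurs, so it suffices to bound $P(E)$.

Let $P_0$ be the law when $Y_n^t=\xi_n^t$. Under $P_0$ the chosen labels are independent of $\sigma$, so in each slot the agents occupy independent uniform resources. Hoeffding's inequality gives

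$$P_0(E)\le2MT\exp(-2N\delta^2/M^2).$$

By (A1) and Lemma III.3,

$$D(P\|P_0)\le CN\kappa^2\sum_{t\le T}\mathbb E_P\|x^t\|^2\le N^{1-\eta+o(1)}.$$

Inequality (A2) now gives $P(E)\le N^{-\eta+o(1)}$. ∎

**Lemma III.3.** In the setting above, $\kappa^2\sum_{t\le T}\mathbb E_P\|x^t\|^2\le N^{-\eta+o(1)}$.

*Proof.* Put $x^{t,n}=x^t-z_n^t/N$. Let $P_n$ be defined like $P$, except that $x^{t,n}$ replaces $x^t$ in the observations of all agents. This changes each of the $NT$ conditional means by $O(N^{-2})$. By (A1),

$$d\triangleq\max_n\sqrt{D(P\|P_n)}=O\big(\sqrt{\ln N/N}\big).$$

Choose $\omega=C\sqrt{\ln N/N}$ so that $\omega\ge M/N+Md$ and $\omega^2\ge M^2/N$. Define

$$\beta_t=(\mathbb E_P\|x^t\|^2)^{1/2}+\omega,\qquad\Sigma_t=\sum_{r\le t}\beta_r^2 .$$

By the second inequality in (A3), the $L^2$ norm of $x^{t,n}$ is at most $\beta_t$ under both $P$ and $P_n$. Since $\langle z_n^t,x^t-x^{t,n}\rangle\le M^2/N\le\omega\beta_t$, the first inequality in (A3) gives

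$$\mathbb E_P\langle z_n^t,x^t\rangle\le\mathbb E_{P_n}\langle z_n^t,x^{t,n}\rangle+3\omega\beta_t. \tag{3}$$

Let $n\ge M$, and let $\mathcal F_n$ be generated by the permutations and noises of the other agents. Under $P_n$, agent $n$ does not influence them. Hence the whole sequence $(x^{r,n})_r$ is $\mathcal F_n$-measurable, while $\sigma_n$ and the noises of agent $n$ are independent of $\mathcal F_n$.

Conditionally on $\mathcal F_n$, Lemma III.4 applies with $f^r_m=\kappa\psi(x^{r,n}_m)$. Its parameter $s$ is at most $4MT\kappa^2\delta^2=O(1/\ln N)$. Therefore

$$\big\|\mathbb E_{P_n}[z_n^t\mid\mathcal F_n]\big\|\le c_N\,\kappa\Big(\sum_{r<t}\|x^{r,n}\|^2\Big)^{1/2}$$

for a deterministic $c_N=\sqrt{2/\pi}+o(1)$. By Cauchy–Schwarz,

$$\mathbb E_{P_n}\langle z_n^t,x^{t,n}\rangle\le\beta_t\,c_N\kappa\sqrt{\Sigma_{t-1}}. \tag{4}$$

Now use $\|x^t\|^2=\frac1N\sum_n\langle z_n^t,x^t\rangle$. The agents $n<M$ contribute at most $M^2\beta_t/N\le\omega\beta_t$ in expectation. Together with (3) and (4), this gives

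$$(\beta_t-\omega)^2\le\beta_t\big(c_N\kappa\sqrt{\Sigma_{t-1}}+4\omega\big),$$

and so $\beta_t\le c_N\kappa\sqrt{\Sigma_{t-1}}+6\omega$. Squaring yields

$$\Sigma_t\le(1+q\kappa^2)\Sigma_{t-1}+B,$$

where $q=(1+\delta)c_N^2=2/\pi+o(1)$ and $B=36(1+1/\delta)\omega^2=O(\ln^2N/N)$. It follows that

$$\kappa^2\Sigma_T\le\frac Bq\,e^{q\kappa^2T}\le N^{-\eta+o(1)}.\qquad∎$$

The constant $2/\pi$ comes from the following problem for a single agent.

**Lemma III.4.** Let $f^1,\dots,f^{t-1}\in\mathbb R^M$ be deterministic and put $s=\sum_r\|f^r\|^2$. An agent with a hidden uniform permutation $\sigma$ chooses labels $a^r$ adaptively and observes $Y^r=f^r_{\sigma(a^r)}+\xi^r$, with independent standard normal $\xi^r$. Then the vector $z_m=M\mathbb 1(\sigma(a^t)=m)-1$ satisfies

$$\|\mathbb Ez\|\le\sqrt{2s/\pi}+Ms.$$

*Proof.* It suffices to bound $\langle\mathbb Ez,e\rangle=M\,\mathbb E\,e_{\sigma(a^t)}$ for zero-sum unit vectors $e$. Let $\mathbb E_0$ refer to $Y^r=\xi^r$. In that case the labels and observations are independent of $\sigma$, so $\mathbb E_0e_{\sigma(a^t)}=0$. By Lemma A.1,

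$$\langle\mathbb Ez,e\rangle\le M\,\mathbb E_0\Big[e_{\sigma(a^t)}\sum_{r<t}f^r_{\sigma(a^r)}Y^r\Big]+Ms.$$

For fixed labels $i,j$, averaging over $\sigma$ gives

$$M\,\mathbb E\big[e_{\sigma(i)}f_{\sigma(j)}\big]=\langle e,f\rangle\,\frac{M\mathbb 1(i=j)-1}{M-1}.$$

Since $\mathbb E_0Y^r=0$, the first term above equals $\frac M{M-1}\mathbb E_0Q_{a^t}$, where

$$Q_i=\sum_{r<t:\,a^r=i}\langle e,f^r\rangle Y^r .$$

As $\sum_r\langle e,f^r\rangle^2\le s$, Lemma A.2 gives $\mathbb E_0\max_iQ_i\le\frac{M-1}M\sqrt{2s/\pi}$. ∎

## IV. Learning a Near-Optimal Allocation

The *Calibration, Herding, and Assignment (CHA)* algorithm attains the lower bound. It runs three phases.

1. Each agent calibrates its observations, so that all resources look statistically alike to it.
2. The agents move toward *lower* rewards until all are on one resource.
3. They use that resource as a waiting room and compute an allocation.

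Only the second phase takes time comparable to $T^*$. We index an agent's variables by true resources for readability, but every rule can be executed in private labels. The agents are anonymous and have independent seeds.

The parameters are $\epsilon>0$, $\rho\in(0,1)$ and an integer $K$, all independent of $N$. Define

$$g=\sqrt{(1+\epsilon)\tfrac\pi2(1-\rho^2)},\qquad\tau=\Big\lceil\frac{(1+\epsilon)g^2}{\gamma}\Big\rceil,\qquad H=\lceil\ln^{2/3}N\rceil .$$

The unknown quantities $\mu_{n,m}=(U_{n,m}M/N)\sqrt{\tau/b}$ satisfy $\sqrt{1+\epsilon}\,g\le\mu_{n,m}\le C$.

The *score* of $j$ rewards is their sum divided by $\sqrt{bj}$. A score of $h\tau$ rewards collected on $m$ at load $(1+y)N/M$ has law $\mathcal N(\sqrt h\,\mu_{n,m}/(1+y),1)$. During herding each agent keeps a *home* resource. Scores are collected in three ways.

- A *block* consists of $\tau$ slots spent at home. It gives one score.
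- A *tour of strength $h$* consists of $h\tau$ frames of $M$ slots. In each frame the agent visits all resources in a fresh uniformly random order. It gives one score per resource.
- A *display of strength $h$* consists of $h\tau$ frames of $2M$ slots. Each frame contains one test visit to each resource and $M$ further visits to the home, in a fresh uniformly random order. The test visits give one score per resource.

Below, $\xi'$ is a standard normal variable that the agent draws anew at each use.

**Calibration Phase:** The agent makes two tours of strength $H$. Dividing the scores by $\sqrt H$ gives estimates $\hat\mu_{n,m}$ and $\tilde\mu_{n,m}$. It sets

$$\alpha_{n,m}=\begin{cases}g\hat\mu_{n,m}/(\hat\mu_{n,m}^2+1/H)&\text{if }\hat\mu_{n,m}\ge g,\\1&\text{otherwise,}\end{cases}$$

and $\bar\alpha_{n,m}=(1-\alpha_{n,m}^2)^{1/2}$. It also draws and stores independent standard normals $\zeta'_{n,m}$.

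**Herding Phase:** A *survey of strength $h$* is a tour followed by a display, both of strength $h$. The agent then moves its home to the resource $m$ that maximizes

$$Z_{n,m}=\alpha_{n,m}\,\frac{\text{tour score on }m-\text{display score on }m}{\sqrt2}+\bar\alpha_{n,m}\xi'. \tag{5}$$

A *round* is a survey of strength $1$ followed by $K$ blocks, and lasts $(K+3M)\tau$ slots. The agent starts the blocks with a counter $S=0$. After a block at home $m$, it computes

$$Z=\alpha_{n,m}(\tilde\mu_{n,m}-\text{score})+\bar\alpha_{n,m}\big(\xi'+\zeta'_{n,m}/\sqrt H\big) \tag{6}$$

and updates $S\leftarrow\max\{0,\rho S+Z\}$. If $S=0$, it redraws its home uniformly from all $M$ resources. The agent thus stays for as long as its home looks crowded.

The phase has four steps.

1. *Seeding.* Choose a uniform home and make two surveys of strength $H$.
2. *Amplification.* Perform $I$ rounds, with $I$ defined below.
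3. *Selection.* Make one survey of strength $H$.
4. *Gathering.* Perform $M-1$ blocks. After a score above $\ln N$, move the home to the cyclically next private label.

The number $I$ is computed from a *dry run* of one round by a single agent. In the dry run, (5) is replaced by $\xi_{0,m}$, and (6) in block $j$ is replaced by $\xi_j+\zeta_{m(j)}/\sqrt H$. The $\xi$'s and $\zeta$'s are independent standard normals, $m(j)$ is the home in block $j$, and $m(K+1)$ is the final home. For $1\le k\le K+1$ and $1\le j<k$, put

$$w_{k,0}=\frac{Mg}{\sqrt8(M-1)}\,\mathbb E\,\xi_{0,m(k)},\qquad w_{k,j}=\frac{Mg}{M-1}\,\mathbb E\big[\xi_j\mathbb 1(m(k)=m(j))\big]. \tag{7}$$

Define

$$G_0=1,\qquad G_k=\sum_{j=0}^{k-1}w_{k,j}G_j,\qquad G=G_{K+1},\qquad\lambda=w_{1,0}>0.$$

These numbers are bounded and do not depend on $U$, and $\lambda$ does not depend on $N$. Let $A_i=\lambda^2HG^i/\sqrt N$. Then $I$ is the first index with $A_I\ge H^{-1/4}$.

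**Assignment Phase:** Suppose that all agents now have the same home $m^*$. Call the other resources *free*. An agent waits on $m^*$ unless told otherwise. This phase adapts the methods of [5], [6]. A *window* consists of $\lceil\ln^4N\rceil$ slots, and $J=\lceil\ln^2N\rceil$.

1. *Valuations.* In each of $NJ$ windows, the agent visits a uniform free resource with probability $1/N$. Its estimate $\hat U_{n,m}$ is its largest window average on $m$.
2. *Seats.* A *probe* consists of $J$ windows, in each of which every participant visits a fresh uniform free resource. A participant declares itself alone if every window average exceeds $3/4$ of its estimate for the visited resource. Run $J$ passes of $2N$ probes. The holder of seat $i$ joins probe $i$ of each pass. An agent without a seat joins one uniform probe per pass and takes that seat if alone.
3. *Leader.* In one more pass, the holder of seat $i$ joins probes $i,\dots,2N$. It becomes the leader if it is alone in probe $i$.
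4. *Names.* Each seat in turn receives $(M-1)^2$ windows, in which the leader and the holder run through all pairs of their free labels. The holder sees when its reward is halved and adopts the leader's names. Step 1 is then repeated, with the leader's first free resource as the waiting room, to estimate $U_{n,m^*}$.
5. *Allocation.* A bit is sent by a probe that the receiver always joins and the sender joins if the bit is $1$. Seat by seat, the holder sends the leader a presence bit and its estimates, clipped to $[0,1]$ and rounded to $\lceil\log_2N\rceil$ bits. The leader maximizes the estimated welfare and sends each holder its resource. All agents then stay on their resources.

## V. Analysis of the CHA Algorithm

**Theorem V.1.** For every $\eta>0$ there are parameters $\epsilon,\rho,K$ such that, in the model of Section II, CHA satisfies

$$W^t\ge W^*-4M/\ln N\qquad\text{for all }t\ge(1+\eta)T^*$$

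with high probability, uniformly over $U\in[u,1]^{N\times M}$.

*Proof.* Choose $\epsilon$ with $(1+\epsilon)^3<1+\eta$, and choose $\rho,K$ by Lemma V.5. Then $G$ is bounded away from $1$ and $I\le1+\ln N/(2\ln G)=O(\ln N)$. Lemmas V.2–V.4 refer to these parameters. Amplification lasts

$$I(K+3M)\tau\le(1+o(1))\frac{(1+\epsilon)\tau\ln N}{1-\rho^2}=(1+o(1))(1+\epsilon)^3\,T^*$$

slots. Everything else takes $O(H\tau+N\ln^8N)=o(T^*)$ slots. By Lemma V.3 the agents reach a common home, and Lemma V.6 gives the welfare bound. ∎

The first lemma removes the load fluctuations caused by the random visiting orders.

**Lemma V.2.** Up to total variation distance $o(1)$, the homes evolve as if the statistics (5) and (6), at home profile $x$, were

$$Z_{n,m}=\sqrt{h/2}\;g_{n,m}\,\phi(x_m/2)+\xi,\qquad Z=g_{n,m}\,\phi(x_m)+\xi+\zeta_{n,m}/\sqrt H. \tag{8}$$

Here each $\xi$ is a fresh standard normal, the $\zeta_{n,m}$ are standard normals fixed in time, and all the variables $\xi,\zeta_{n,m},g_{n,m}$ are independent. The *gains* $g_{n,m}$ are bounded. For every $c>0$ there is $c'>0$ such that, for large $N$,

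$$\mathbb Eg_{n,m}=g+O(H^{-2}),\qquad\mathbb P(|g_{n,m}-g|>c)\le e^{-c'H}. \tag{9}$$

*Proof.* Consider a scored visit to $m$ in a tour or a display, and put $y=0$ or $y=x_m/2$, respectively. Given the visitor's order, the load $\ell$ is one plus a sum of independent indicators. Its mean is $\bar\ell=(1+y)N/M+O(1)$, where $1+y\ge1/2$. Its variance is at most $N$, and $\mathbb P(\ell<\bar\ell/2)\le e^{-cN}$. The identity

$$\frac1\ell=\frac1{\bar\ell}-\frac{\ell-\bar\ell}{\bar\ell^2}+\frac{(\ell-\bar\ell)^2}{\bar\ell^2\ell}$$

shows that $N/(M\ell)$ has mean $1/(1+y)+O(1/N)$. Its variance is bounded. Its average over $h\tau\ge cN^2$ independent frames therefore has mean square distance $O(N^{-2})$ from $1/(1+y)$.

Given all the visiting orders, the scores are independent Gaussians of unit variance. Compare them with independent $\mathcal N(\sqrt h\mu_{n,m}/(1+y),1)$ variables. By convexity of relative entropy, one tour or display costs divergence $O(NM\cdot h/N^2)$. The strengths sum to $O(\ln N)$, so the chain rule bounds the total by $O(\ln N/N)$. By Pinsker's inequality we may use the ideal scores throughout.

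Substituting them in (5) and (6) gives (8), with $g_{n,m}=\alpha_{n,m}\mu_{n,m}$. Since $\alpha^2+\bar\alpha^2=1$, the combined noises are independent standard normals whatever the values of the $\alpha$'s.

Finally, $\hat\mu\sim\mathcal N(\mu,1/H)$ and $\mu-g$ is bounded away from zero. Gaussian tails give the second part of (9). Outside an event of probability $e^{-c'H}$ we have $\hat\mu\ge g$, and then

$$\alpha/g=\hat\mu^{-1}-H^{-1}\hat\mu^{-3}+O(H^{-2}).$$

By Taylor expansion, the expectations of $\hat\mu^{-1}$ and $\hat\mu^{-3}$ over $\{\hat\mu\ge g\}$ are $\mu^{-1}+H^{-1}\mu^{-3}+O(H^{-2})$ and $\mu^{-3}+O(H^{-1})$. The terms of order $1/H$ cancel, which proves the first part. ∎

From now on we analyze the system (8).

**Lemma V.3.** With high probability, all agents have the same home at the end of the Herding Phase.

*Proof.* Write the initial home profile as $X/\sqrt N$. By the central limit theorem, $X$ converges in law to a Gaussian vector whose coordinates are almost surely distinct.

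*Seeding.* Suppose that an agent's survey statistics have mean vector $f$, with coordinate average $\bar f$. By Lemma A.1 and symmetry, it chooses $m$ with a probability $p_m$ satisfying

$$Mp_m-1=\frac{M\,\mathbb E\max_i\xi_{0,i}}{M-1}\,(f_m-\bar f)+O(\|f\|^2).$$

Given the past, the agents choose independently. Also $\frac1N\sum_ng_{n,m}=g+o_P(1)$. A survey of strength $H$ therefore maps the profile $x$ to

$$\lambda\sqrt H\big(x+o_P(\|x\|)\big)+O(H\|x\|^2)+O_P(N^{-1/2}).$$

After two surveys the profile is $A_0X_0$, with $X_0=X+o_P(1)$.

*Amplification.* Write the profile after $i$ rounds as $A_iX_i$. While $X_i$ stays bounded, this profile is $O(H^{-1/4})$, and Lemma V.4 gives

$$\|X_{i+1}-X_i\|\le C\Big(H^{-2}\|X_i\|+A_i\|X_i\|^2+\frac{\sqrt{\ln N}}{HG^i}\Big).$$

Summed over $i<I$, the three coefficients are $O(H^{-2}\ln N)$, $O(H^{-1/4})$ and $O(\sqrt{\ln N}/H)$. All tend to zero. For any fixed $B$, if $\|X_0\|\le B$ then induction gives $\|X_i\|\le B+1$ throughout, and $X_I=X_0+o(1)$. Hence $X_I=X+o_P(1)$.

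*Selection.* Fix $B$ and consider the event that $\|X_I\|\le B$ and the largest coordinate of $X_I$, at $m^*$ say, exceeds all others by at least $1/B$. The lower limit of its probability tends to one as $B\to\infty$.

On this event, take an agent whose gains are within a sufficiently small constant of $g$. Since $\sqrt HA_I\ge H^{1/4}$ and $A_I\to0$, the mean of its statistic at $m^*$ exceeds its other means by $cH^{1/4}$. It misses $m^*$ with probability at most $e^{-c'\sqrt H}$. By (9), the expected fraction of agents with other gains is at most $Me^{-c'H}$. Markov's inequality shows that, up to an event of probability $o(1)$, at most $N/\ln^2N$ agents miss $m^*$.

*Gathering.* A block score now has mean $O(1)$ on $m^*$ and mean at least $(g/M)\ln^2N$ elsewhere. With high probability, all score noises in this step are smaller than $\frac12\ln N$ in absolute value. Then nobody leaves $m^*$, and every other agent reaches it within $M-1$ moves. Letting $B\to\infty$ completes the proof. ∎

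**Lemma V.4.** In a round, let $y^0$ be the initial home profile, $y^k$ the profile in block $k$, and $y^{K+1}$ the final profile. There are constants $c,C>0$ such that, with high probability, every round with $\|y^0\|\le c$ satisfies

$$\|y^k-G_ky^0\|\le C\Big(H^{-2}\|y^0\|+\|y^0\|^2+\sqrt{\ln N/N}\Big),\qquad1\le k\le K+1.$$

*Proof.* Fix a round and a *deterministic* sequence $\mathbf y=(y^0,\dots,y^{k-1})$ of possible profiles with $R=\max_j\|y^j\|\le1/2$. Run every agent through the survey and $k-1$ blocks, using these profiles in (8). Call the resulting profile $F^k(\mathbf y)$.

The survey overwrites the old home. Each resulting home is thus a function only of that agent's gains, its $\zeta$'s, and its noises and redraws in this round. These homes are independent across agents. There are at most $(N+1)^{M(K+1)}$ sequences for each $k$, and $O(\ln N)$ rounds. By Hoeffding's inequality and a union bound, with high probability

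$$\|F^k(\mathbf y)-\mathbb EF^k(\mathbf y)\|\le C\sqrt{\ln N/N} \tag{10}$$

for all rounds, all $k$ and all such $\mathbf y$. In particular, (10) applies to the realized sequence whenever that sequence has $R\le1/2$.

To compute the mean, apply Lemma A.1 to each agent, with the gains, the $\zeta$'s and the redraws as auxiliary randomness. Up to $O(R^2)$, the drifts are $g_{n,m}y^0_m/\sqrt8$ in the survey and $g_{n,m(j)}y^j_{m(j)}$ in block $j$. The process without drift is the dry run. Its homes are uniform, and it is independent of the gains. By (9), replacing each gain by $g$ costs $O(H^{-2}R)$. With $z_m=M\mathbb 1(m(k)=m)-1$, we obtain

$$\mathbb EF^k(\mathbf y)=g\,\mathbb E_{\rm dry}\Big[z\Big(\frac1{\sqrt8}\sum_my^0_m\xi_{0,m}+\sum_{j=1}^{k-1}y^j_{m(j)}\xi_j\Big)\Big]+O(H^{-2}R+R^2).$$

The matrix acting on each $y^j$ commutes with all permutations of the resources and has zero column sums. It is therefore a multiple of the orthogonal projection onto the zero-sum vectors. The multiple is its trace divided by $M-1$, which is $w_{k,j}$ of (7). Consequently the realized profiles satisfy

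$$y^k=\sum_{j<k}w_{k,j}y^j+O\Big(H^{-2}R+R^2+\sqrt{\ln N/N}\Big).$$

Since $K$ is fixed, induction on $k$ gives $R=O(\|y^0\|+\sqrt{\ln N/N})$, which is at most $1/2$ if $c$ is small. The same induction gives the claimed bound. ∎

**Lemma V.5.** For every $\epsilon>0$ there are $\rho$ and $K$ such that, for large $N$,

$$\ln G\ge\frac{(K+3M)(1-\rho^2)}{2(1+\epsilon)}.$$

*Proof.* Ties in the dry run have probability zero. By dominated convergence, as $H\to\infty$ the numbers (7) tend to their values with $\zeta=0$. It suffices to prove the strict inequality for those values.

With $\zeta=0$, the counter obeys $S_j=\max\{0,\rho S_{j-1}+\xi_j\}$ with $S_0=0$. Let $E_{j,k}$ be the event that $S_j,\dots,S_{k-1}$ are all positive. On this event $m(k)=m(j)$. Otherwise $m(k)$ is a fresh uniform draw. Hence

$$w_{k,0}=\lambda\,\mathbb P(E_{1,k})>0,\qquad w_{k,j}=g\,\mathbb E[\xi_j\mathbb 1(E_{j,k})]\ge0,$$

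where the last inequality holds because $E_{j,k}$ is increasing in $\xi_j$. In particular, every $G_k$ is positive. Unrolling the recursion gives $S_{k-1}=\sum_{j=1}^{k-1}\rho^{k-1-j}\xi_j\mathbb 1(E_{j,k})$, so

$$\sum_{j=1}^{k-1}w_{k,j}\,\rho^{-j}=\rho^{-k}\cdot\rho g\,\mathbb ES_{k-1}. \tag{11}$$

We also have $S_k=\max_{0\le i\le k}\sum_{j=0}^{i-1}\rho^j\xi_{k-j}$. Thus $\sqrt{1-\rho^2}\,S_k$ has the law of $\max_{0\le i\le k}\mathcal B(1-\rho^{2i})$, where $\mathcal B$ is a standard Brownian motion. It follows that $\mathbb ES_k$ increases to a limit $s_\rho$. The times $1-\rho^{2i}$ have mesh $1-\rho^2$ in $[0,1]$. Therefore, as $\rho\to1$,

$$\sqrt{1-\rho^2}\,s_\rho\to\mathbb E\max_{[0,1]}\mathcal B=\sqrt{2/\pi},\qquad\rho gs_\rho\to\sqrt{1+\epsilon}.$$

Fix $\rho$ with $\rho gs_\rho>1$. The right side of (11) is then at least $\rho^{-k}$ for all large $k$. By induction, $G_k\ge c\rho^{-k}$ for all $k$, with $c>0$ independent of $K$. Since $\ln(1/\rho)\ge(1-\rho^2)/2$, any sufficiently large $K$ works. ∎

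**Lemma V.6.** If all agents start with a common home, the Assignment Phase lasts $O(N\ln^8N)$ slots. With high probability it ends in an allocation of welfare at least $W^*-4M/\ln N$.

*Proof.* The longest step is Step 2, with $2NJ^2$ windows. Each of the following fails with probability at most $e^{-c\ln^2N}$, so with high probability they hold in all of their polynomially many instances.

- The average noise of an agent in a window is at most $1/\ln N$ in absolute value.
- In Step 1 and its repetition, a given agent is alone on a given free resource in some window. The probability per window is at least $1/(eMN)$.
- In a probe with several participants, a given participant meets another in some window. The probability per window is at least $1/M$.
- A given agent is the only participant of its probe in some pass. Until this happens, the conditional probability per pass is at least $1/2$.

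On this event $|\hat U_{n,m}-U_{n,m}|\le1/\ln N$. Sharing at least halves a reward and $U_{n,m}\ge u$, so every comparison with $\frac34\hat U_{n,m}$ is correct for large $N$. The seats are therefore distinct, the holder of the lowest seat is the only leader, and all names and bits are received correctly.

The leader knows each valuation to within $2/\ln N$. Welfare is a sum of at most $M$ averages, so it knows the welfare of every allocation to within $2M/\ln N$. Its choice loses at most twice that amount. ∎

## VI. Examples and Consequences

**Negotiation in ENE.** Run ENE on $U^\circ$ with Gaussian noise, and give each agent the exact outputs of the Estimation Phase for free. These are $N$ and the agent's own valuations. With ties broken at random, the Negotiation and Exploitation Phases are invariant under renaming the resources. By Theorem III.1, with high probability they spend their first $(1-\eta)T^*$ slots at welfare at most $Mu+o(1)$.

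No tuning, and no other name-invariant negotiation rule, avoids this. The same bound applies to selfish UCB [18] with random tie-breaking, which is a baseline in [1]. The Estimation Phase of ENE does use common names and an idle action, and algorithms that exploit those are outside the scope of the lower bound.

**Random valuations.** The delay also occurs when valuations are drawn from a continuous law, as in [1]. Let them be independent and uniform on $[u,1]$. The array $V_{n,i}=U_{n,\sigma_n(i)}$ is then independent of $\sigma$, so Lemma III.2 applies conditionally on $V$, with $v=1$. With high probability, for all $t\le(1-\eta)u^2T^*$,

$$W^t\le\frac{M}{(1-\delta)N}\sum_n\max_mU_{n,m}=M-\frac{(1-u)M}{M+1}+o_P(1).$$

On the other hand, we can give $M-1$ resources to single agents who value them at $1-o_P(1)$, and put everyone else on the last one. This shows $W^*\ge M-(1-u)/2-o_P(1)$. Every algorithm thus loses at least $\frac{(1-u)(M-1)}{2(M+1)}-o_P(1)$ in each of those slots. With Theorem V.1, the time needed to become near-optimal on a typical instance is $\Theta(N^2\ln N)$.

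**Regret.** Let $T=\lceil cT^*\rceil$ for a fixed $c>0$. Then

$$(M-1)(1-u)-o(1)\le\frac{\inf_{\rm alg}\sup_UR_T}{\min\{T,T^*\}}\le M(1-u)+o(1).$$

The lower bound follows from Theorem III.1 by letting $\eta\to0$.

For the upper bound, consider a slot of the Amplification step of CHA. All resources are occupied with probability $1-o(1)$, uniformly over such slots. In blocks this follows from Lemma V.4 and the proof of Lemma V.3. In surveys, each agent independently visits a given resource with probability at least $1/(2M)$. When all resources are occupied, $W^t\ge Mu$, while $W^*\le M$. The remaining steps and the final allocation contribute $o(T^*)$ regret. Letting $\eta\to0$ gives the claim.

## VII. Conclusions

We determined the leading term of the worst-case time needed to share a fixed number of unlabeled, heavily congested resources under Gaussian noise, when agents cannot idle. It is $\frac\pi2\ln N$ divided by the signal-to-noise ratio. Identities, shared randomness and knowledge of the hard instance do not shorten it, and anonymous agents who know $N$ attain it. One commonly known resource reduces it to $O(N\ln^8N)$.

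The guarantee for CHA holds with probability $1-o(1)$ as $N\to\infty$. It is not a regret bound for fixed $N$ and $T\to\infty$. Unknown $N$, growing $M$, other noise laws and the exact regret constant remain open.

## Appendix

### A. Properties of Gaussian observations

Consider sequential observations $Y_j=d_j+\xi_j$ with independent standard normal $\xi_j$. Each *drift* $d_j$ is a function of the earlier observations and of auxiliary randomness independent of the noise. Let $P$ and $Q$ be the laws for drift rules $d$ and $d'$. The chain rule for relative entropy gives

$$D(P\|Q)=\tfrac12\,\mathbb E_P\sum_j(d_j-d_j')^2. \tag{A1}$$

For any event $E$, the data processing inequality gives

$$P(E)\ln\frac1{Q(E)}\le D(P\|Q)+\ln2. \tag{A2}$$

The densities $p,q$ satisfy $\int(\sqrt p-\sqrt q)^2\le D(P\|Q)$ [19, Lemma 2.4]. Write $\|f\|_P$ for the $L^2(P)$ norm. Cauchy–Schwarz applied to $f(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$, and the triangle inequality applied to $f\sqrt p$ and $f\sqrt q$, give

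$$\begin{aligned}|\mathbb E_Pf-\mathbb E_Qf|&\le\sqrt{D(P\|Q)}\,\big(\|f\|_P+\|f\|_Q\big),\\ \big|\|f\|_P-\|f\|_Q\big|&\le\sqrt{D(P\|Q)}\,\sup|f|.\end{aligned} \tag{A3}$$

**Lemma A.1.** Suppose that $\sum_jd_j^2\le s$ always, and let $\mathbb E_0$ refer to $Y_j=\xi_j$. Every function $F$ of the observations and the auxiliary randomness with $|F|\le1$ satisfies

$$\Big|\mathbb EF-\mathbb E_0\Big[F\Big(1+\sum_jd_jY_j\Big)\Big]\Big|\le s.$$

*Proof.* Put $A=\sum_jd_jY_j$ and $B=\sum_jd_j^2$. The likelihood ratio of the drifts $\theta d_j$ against zero drift is $\Lambda(\theta)=\exp(\theta A-\theta^2B/2)$. Under the drifts $\theta d_j$, the variable $A-\theta B$ is a sum of martingale differences with second moment $\mathbb E_\theta B$. Hence

$$\mathbb E_0|\Lambda''(\theta)|\le\mathbb E_\theta\big[(A-\theta B)^2+B\big]\le2s.$$

Taylor's formula gives $\mathbb E_0|\Lambda(1)-1-A|\le\int_0^12s(1-\theta)\,d\theta=s$. The claim follows because $\mathbb EF=\mathbb E_0[F\Lambda(1)]$. ∎

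### B. The maximum of adaptively sampled Gaussian walks

**Lemma A.2.** Start from $Q=0\in\mathbb R^M$. At each of finitely many steps $r$, choose a coordinate based on the past and add $c_r\xi_r$ to it. The $\xi_r$ are independent standard normals and the $c_r$ are deterministic, with $\sum_rc_r^2\le s$. Then at the end

$$\mathbb E\max_iQ_i\le\frac{M-1}{M}\sqrt{\frac{2s}{\pi}}.$$

*Proof.* Let $\mathcal B$ be a standard Brownian motion. For $l\ge0$, put $\Psi_s(l)=\mathbb E(|\mathcal B(s)|-l)^+$. For $s>0$ we have $\Psi_s'(0)=-1$ and $\Psi_s''=2\partial_s\Psi_s=p_s$, where $p_s$ is the density of $|\mathcal B(s)|$. This density is decreasing on $[0,\infty)$.

For $y_1\ge\dots\ge y_M$, define

$$L_k=\sum_{i<k}(y_i-y_k),\qquad\Phi(y,s)=y_1+\sum_{k=2}^M\frac{\Psi_s(L_k)}{k(k-1)},$$

and extend $\Phi$ to $\mathbb R^M$ by symmetry. Note that $0=L_1\le\dots\le L_M$. The function $\Phi$ is continuous, and

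$$\Phi(y,0)=\max_iy_i,\qquad\Phi(0,s)=\frac{M-1}M\sqrt{\frac{2s}\pi}.$$

For ordered $y$ and $s>0$, differentiation gives

$$\partial_i\Phi=\sum_{k>i}\frac{\Psi_s'(L_k)}{k(k-1)}-\frac{\Psi_s'(L_i)}{i},\qquad\partial_i^2\Phi=\sum_{k>i}\frac{p_s(L_k)}{k(k-1)}+\frac{i-1}{i}\,p_s(L_i).$$

If $y_i=y_{i+1}$, then $L_i=L_{i+1}$, and each formula takes the same value at $i$ and at $i+1$. Thus $\Phi$ is twice continuously differentiable in each single coordinate, also across ties, and its first derivatives are bounded.

Since $\sum_{k=2}^i\frac1{k(k-1)}=\frac{i-1}i$ and $p_s(L_k)\ge p_s(L_i)$ for $k\le i$,

$$\partial_i^2\Phi\le\sum_{k=2}^M\frac{p_s(L_k)}{k(k-1)}=2\,\partial_s\Phi .$$

Let $\mathbf e_i$ be the $i$th coordinate vector. By Itô's formula, $\Phi(y+\mathcal B(t)\mathbf e_i,\,s+c^2-t)$ is a supermartingale on $0\le t\le c^2$. Hence, for a standard normal $\xi$,

$$\mathbb E\,\Phi(y+c\xi\mathbf e_i,s)\le\Phi(y,s+c^2)$$

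for every $y,i,c$ and $s>0$, and by continuity also for $s=0$. Applying this at each step, from the last to the first, gives $\mathbb E\max_iQ_i\le\Phi(0,\sum_rc_r^2)$, which is the claim. ∎
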